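# Innovation-Level Privacy for Linear Time Series in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Innovation-level differential privacy requires a release from a time series to conceal any single shock, together with its effect on all later observations. This paper constructs a mechanism that meets this requirement on every dataset and runs in polynomial time in exact real arithmetic. It is $(\varepsilon,\delta)$-private against a shock of any size passed through any linear system, stable or not, of order at most a given $n$. For a sufficiently long sub-Gaussian linear process with bounded spectral density, it returns, with high probability, the usual autocovariance sums plus Gaussian noise and a negligible error. The noise level grows only polylogarithmically with the sample size $T$. This yields a one-round private federated estimator for vector autoregressions (VARs).

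We also determine the minimax risk for a well-conditioned VAR($p$) of dimension $d\ge3$ held by one client, with both $p$ and $d$ allowed to grow. Let $\varepsilon$ be fixed, let $\delta\le T^{-2}$ be polynomially small, and let $T$ exceed $p^2d^2$ by a polylogarithmic factor. Up to logarithms, the risk is $pd^2/T+(p^3d^5+p^4d^4)/T^2$ whenever this quantity is at most one. The polynomial-time estimator is within a further factor $\min(p,d)$ of this rate. Pure privacy can cost polynomially more. The sharp dependence on small $\varepsilon$ is left open.

## 1 Introduction

A confidential event in a dynamic system, such as the shutdown of a large electricity customer, affects more than one observation. It changes the series when it occurs and is then carried forward by the dynamics. A data holder who shares information for forecasting therefore has to conceal the whole response to the event.

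Differential privacy (DP) is usually stated for a change in one record (Dwork and Roth, 2014). Recent work on dependent data protects single observations or whole trajectories; see Issartel and Roueff (2026) for spectral densities and Gupta et al. (2026) for Markov chains. Le Ny and Pappas (2014) protect bounded changes in the input of a known linear system. Pufferfish privacy (Kifer and Machanavajjhala, 2014) gives a general language for secrets in correlated data.

Chen and Zhu (2026) proposed a definition suited to VAR models: two datasets are neighbors if they differ in one innovation. Their federated algorithm, however, has only a conditional guarantee. Its sensitivity is bounded on an event of high probability, for a replacement innovation drawn from the model, and in terms of the decay rate of the true impulse response. The definition itself concerns every dataset and every replacement, and the mechanism does not know the dynamics.

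The standard tools do not close this gap. Clipping fails because a large or persistent shock changes every later observation. Splitting the sample fails because it changes every later block. Passing to the innovations requires the parameter being estimated.

This paper closes the gap and makes three contributions.

(i) We give a polynomial-time mechanism that is private on all inputs against every linear response of order at most $n$. Its privacy needs no assumption on the distribution, the shock size or stability. To our knowledge, no efficient and consistent procedure with this guarantee was previously available.

(ii) We derive a federated VAR estimator that uses one message per client. It needs no initial estimate and no singular value gap.

(iii) For one client and fixed $\varepsilon$, we find the minimax rate up to logarithms when the lag order grows, under the conditions of Theorem 3. The rate changes form at $p\asymp d$, and the efficient estimator attains it when either $p$ or $d$ is bounded. We also separate pure from approximate privacy by a factor of order $d$, up to logarithms.

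The mechanism first turns a response of unlimited size into a change of few Fourier coefficients. It then uses a greedy matching to keep those coefficients from pointing in a common direction. Finally, it combines time scales to isolate the unknown time of the shock.

Several ingredients are borrowed. Diagonal averaging comes from singular spectrum analysis (Golyandina et al., 2001). Reproducing filters and their convolution powers come from adaptive denoising (Juditsky and Nemirovski, 2009; Ostrovskii, 2024). The stability of greedy matchings is familiar from online matching (Karp et al., 1990; Birnbaum and Mathieu, 2008). Stable outlier removal is used for privacy by Tsfadia et al. (2022) and Brown et al. (2023), and the final test is propose-test-release (Dwork and Lei, 2009). The inefficient estimator in Theorem 3 projects onto a set of typical datasets, as in Blocki et al. (2013). After a reduction specific to time series, the lower bounds use the score attack (Cai et al., 2023), coupling (Acharya et al., 2021) and packing (Hardt and Talwar, 2010).

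Section 2 presents the method and Section 3 its implementation. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Appendix.

We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|\cdot\|$ for the Euclidean norm of a vector or a list of matrices. The best rank-$r$ approximation is $\mathrm{SVD}_r$. For a sequence $\phi$, we write $\widehat\phi(\omega)=\sum_t\phi_te^{-i\omega t}$, and $\phi^{*B}$ is its $B$-fold convolution. Constants $c,C$ and those hidden in $\lesssim$ depend only on the constant $\kappa$ of Section 4. Throughout, $0<\varepsilon\le1$. In all upper bounds, $0<\delta\le1/3$ and $\Lambda=\log(dT/\delta)$.

## 2 Methodology

### 2.1 Model Setting

Client $k\in[K]$ observes $T_k$ values of a $d$-dimensional series
$$
y_{k,t}=\sum_{j=1}^pA_{k,j}y_{k,t-j}+\epsilon_{k,t},\qquad A_k=[A_{k,1},\dots,A_{k,p}]=A_0+\Delta_k,
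$$
and $T=\sum_kT_k$. We drop the index $k$ when discussing one client.

**Definition 1.** A *response of order $n$* with shock time $t_0\in[T]$ is a sequence
$$
h_t=0\quad(t<t_0),\qquad h_t=GM^{t-t_0}v\quad(t_0\le t\le T),
$$
where $G\in\mathbb R^{d\times n}$, $M\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$ are arbitrary. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP for a family of responses* if
$$
\mathbb P\{\mathcal M(y)\in E\}\le e^\varepsilon\,\mathbb P\{\mathcal M(y\pm h)\in E\}+\delta
$$
for every $y\in\mathbb R^{d\times T}$, every $h$ in the family and every event $E$.

By the companion form, changing one innovation of a VAR($p$) adds a response of order $pd$. If the stacked coefficient matrix has rank $r$, the response takes values in a space of dimension $r+1$, so order $p(r+1)$ suffices. Vector ARMA and state-space models are covered in the same way.

Privacy for all responses of order $pd$ therefore implies Definition 1 of Chen and Zhu (2026), for every sensitive index set and simultaneously for all coefficient matrices.

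### 2.2 Single Client Learning

Extend $y$ by zero outside $[T]$. The statistic to be released is
$$
S(y)=(S_0,\dots,S_p),\qquad S_j=\sum_ty_ty_{t-j}^\top .
$$
Take $n\ge p\ge1$, increasing $n$ if necessary. The parameters $B,\tau,\eta,R,\nu$ are given in Section 3.2, and we assume $T\ge nB$.

Form a binary tree of intervals. Its root is the shortest interval $\{1,\dots,2^lnB\}$ that contains $[T]$, and intervals are halved until their length is $nB$. For a node $J$, let $J^{(c)}$ be $J$ extended by $c|J|$ points on each side, and put
$$
L=|J|/B,\qquad I_J=J^{(37)},\qquad N=|I_J|=75BL .
$$
The first two stages are run separately at each node.

**Stage I: Adaptive filtering.** Let $H$ be the matrix whose rows are all segments of $L$ consecutive values, within $I_J$, of each coordinate of $y$. Set
$$
\Pi=H^\top H(H^\top H+\tau^2I)^{-1}.
$$
The *diagonal average* of a symmetric $L\times L$ matrix $P$ is the filter whose $m$th coefficient is $L^{-1}\sum_lP_{l,l+m}$. Let $\phi$ be the diagonal average of $\Pi$, and put
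$$
u=y-\phi^{*B}*y .
$$
Let $\chi$ be the uniform distribution on $\{-16L,\dots,16L\}$. The taper $w=1_{J^{(17)}}*\chi^{*B}$ equals one on $J^{(1)}$ and vanishes outside $J^{(33)}$. Compute
$$
z_a=N^{-1/2}\sum_tw_tu_te^{-i\omega_at}\in\mathbb C^d,\qquad \omega_a=2\pi a/N,\quad a\in\mathbb Z_N. \tag{1}
$$

**Stage II: Pairwise screening.** For $m\in\mathbb Z_N$, let $|m|$ be its circular distance from zero, and set
$$
g(m)=B\Big(\sqrt d+\frac d{1+|m|}\Big).
$$
For $x\in[1,2]$, form a graph with vertex set
$$
\{a:\ \widehat\phi(\omega_a)\le x/4,\ \|z_a\|^2\le xg(0)\}.
$$
Join distinct vertices $a,b$ if $|\langle z_a,z_b\rangle|>xg(a-b)$. Scan the edges in lexicographic order, and match the two endpoints whenever both are still unmatched. Let $U_x$ be the set of vertices left unmatched. Define
$$
\widetilde y_t^{\,x}=N^{-1/2}\sum_{a\in U_x}z_ae^{i\omega_at},\qquad
F_J(y)=\int_1^2\operatorname{Re}\Big(\sum_{t\in J}\widetilde y_t^{\,x}(\widetilde y_{t-j}^{\,x})^*\Big)_{j=0}^p\,dx. \tag{2}
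$$

**Stage III: Combining time scales.** If $J$ has children $J_1,J_2$, let $e_J=F_J-F_{J_1}-F_{J_2}$. At a leaf, let $e_J=F_J$. Define
$$
F(y)=\sum_J\operatorname{clip}(e_J), \tag{3}
$$
where clip is the projection onto the Euclidean ball of radius $3(2R+1)\eta$.

For an integer $l\ge0$, let $\mathcal T_l(y)$ consist of the nodes with $\|e_J\|>3(l+1)\eta$ and all their ancestors. The score of the dataset is
$$
\psi(y)=\min\{l\ge0:\ |\mathcal T_l(y)|\le150Bl\}. \tag{4}
$$
The client tests this score privately. If it is small, the client releases $F(y)$ with Gaussian noise.

### 2.3 Federated Learning via Multiple Clients

Each client runs the mechanism on its own series, with $\Lambda$ computed from the total length $T$, and sends the result $\widehat S^{(k)}$. The server forms
$$
\widehat\Gamma_j=\frac1T\sum_{k=1}^K\frac{T_k}{T_k-j}\,\widehat S_j^{(k)},\qquad 0\le j\le p. \tag{5}
$$
For $\Gamma=(\Gamma_0,\dots,\Gamma_p)$, put $\Gamma_{-j}=\Gamma_j^\top$ for $j\ge1$. Let $\mathcal R(\Gamma)=[\Gamma_1,\dots,\Gamma_p]$ and $\mathcal Q(\Gamma)=(\Gamma_{j-l})_{l,j=1}^p$. The estimator is the truncated Yule–Walker solution
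$$
\widehat A_0=\mathrm{SVD}_r\big\{\mathcal R(\widehat\Gamma)\mathcal Q(\widehat\Gamma)^{-1}\big\}. \tag{6}
$$
It is set to zero if a client's test fails or the inverse does not exist.

## 3 Implementation Issues

### 3.1 Algorithm

**Algorithm 1 (Private release of autocovariances).**

1. Compute $F_J(y)$ at every node by (1) and (2).
2. Compute $F(y)$ and $\psi(y)$ by (3) and (4).
3. Add Laplace noise of scale $2/\varepsilon$ to $\psi(y)$. If the result exceeds $R$, output $\bot$.
4. Otherwise output $F(y)+\nu Z$, where $Z$ has independent standard Gaussian entries.

There are $O(T)$ nodes, and $N\le150T$ at each. The integrand in (2) is piecewise constant, with $O(N^2)$ breakpoints determined by the threshold comparisons. The integral is therefore a finite sum, and the algorithm uses a number of operations polynomial in $d$ and $T$. We count exact real operations, including elementary functions and draws of noise, at unit cost.

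### 3.2 Tuning Parameter Selection

Set
$$
B=\lceil C_0\Lambda\rceil,\qquad \tau=2^{B/10},\qquad R=\lceil B/\varepsilon\rceil,
$$
$$
\eta=C_1B^3\sqrt{pnd(n+d)},\qquad \nu=6000B^{3/2}R\eta/\varepsilon .
$$
Privacy holds once $C_0$ and $C_1$ exceed absolute constants. For accuracy, $C_0$ is taken large in terms of $\kappa$. An incorrect value of $\kappa$ can thus reduce accuracy but cannot affect privacy.

## 4 Theoretical Analysis

Fix $\kappa\ge2$. Let $\xi_t$ be random vectors whose entries are independent, also across time, and centered, with unit variance and sub-Gaussian norm at most $\kappa$. The following assumptions are used only for accuracy.

**Assumption 1 (Linear process).** We have $y_t=\sum_{j\ge0}\Psi_j\xi_{t-j}$, and the spectral density $f=\widehat\Psi\widehat\Psi^*$ satisfies $\sup_\lambda\|f(\lambda)\|_{\rm op}\le\kappa^3$.

**Assumption 2 (Well-conditioned VAR).** The series is a stationary VAR($p$) with innovations $\Sigma^{1/2}\xi_t$. Its lag polynomial $\mathcal A(z)$ is stable, that is, invertible for $|z|\le1$. The eigenvalues of $\Sigma$, and the singular values of $\mathcal A(z)$ for $|z|=1$, lie in $[\kappa^{-1},\kappa]$.

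Assumption 2 implies Assumption 1.

### 4.1 Single Client Error Bounds

**Theorem 1 (Private release).** *Let $n\ge p$ and $T\ge nB$.*

*(i) Algorithm 1 is $(\varepsilon,\delta)$-DP for all responses of order $n$.*

*(ii) Under Assumption 1, with probability at least $1-e^{-4\Lambda}$, its output is within $e^{-\Lambda}$ of $S(y)+\nu Z$, where*
$$
\nu\lesssim\varepsilon^{-2}\Lambda^{11/2}\sqrt{pnd(n+d)}.
$$

The sampling fluctuation of $S(y)$ is of order $\sqrt T$. For fixed $p,d,n,\varepsilon$ and polynomially small $\delta$, the privacy noise is therefore asymptotically negligible, even though the protected responses include unit roots and explosive roots.

### 4.2 Federated Error Bounds

**Theorem 2 (One-round estimation).** *Suppose that the clients are independent, each satisfies Assumption 2, $n\ge p$, and $T_k\ge nB$ for all $k$. Let $\operatorname{rank}(A_0)\le r$ and $\max_k\|\Delta_k\|_{\rm op}\le\zeta$. Put*
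$$
\mathsf{Error}_{\rm stat}=\sqrt{pd\Lambda/T},\qquad \mathsf{Error}_{\rm DP}=\nu\sqrt{Kpd\Lambda}/T .
$$
*If $T\ge Cp^2d\Lambda$ and $\mathsf{Error}_{\rm DP}\le c$, then, with probability at least $1-e^{-2\Lambda}$,*
$$
\|\widehat A_0-A_0\|_{\rm F}\lesssim\sqrt r\,\big(\mathsf{Error}_{\rm stat}+\mathsf{Error}_{\rm DP}+\zeta\big).
$$

To protect the shocks of every VAR($p$) of rank at most $r$, take $n=p(r+1)$. Up to logarithms, the privacy term is then at most $rp^2d^{3/2}\sqrt K/(\varepsilon^2T)$. For fixed $\varepsilon$, this is the order obtained by Chen and Zhu (2026) under their conditional guarantee when all coordinates are sensitive. Our bound is smaller by a factor $\sqrt p$ if $n\le d$.

To protect the shocks of every VAR($p$), take $n=pd$. With $K=1$, $r=d$ and $\zeta=0$, Theorem 2 gives
$$
\|\widehat A-A\|_{\rm F}^2\lesssim\Lambda\frac{pd^2}T+\Lambda^{12}\frac{p^4d^5}{\varepsilon^4T^2}. \tag{7}
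$$

### 4.3 Minimax Rates

Let $K=1$. Consider all estimators that are $(\varepsilon,\delta)$-DP for an arbitrary change of one innovation vector in any stable VAR($p$). Let $\mathfrak M(\varepsilon,\delta)$ be their minimax value of $\mathbb E\|\widehat A-A\|_{\rm F}^2$ over the models in Assumption 2.

**Theorem 3 (Growing lag order).**

*(i) If $T\ge C\Lambda^7p^2d^2/\varepsilon^3$, then*
$$
\mathfrak M(\varepsilon,\delta)\lesssim\Lambda\frac{pd^2}T+\Lambda^{14}\frac{p^3d^5+p^4d^4}{\varepsilon^6T^2}.
$$

*(ii) If $d\ge3$, $T\ge Cp^2d^2/\varepsilon$ and $0\le\delta\le T^{-2}$, then*
$$
\mathfrak M(\varepsilon,\delta)\gtrsim\frac1{\log^2(2p)}\min\Big\{1,\ \frac{pd^2}T+\frac{p^3d^5+p^4d^4}{\varepsilon^2T^2}\Big\}.
$$

*(iii) If $d\ge3$ and $T\ge Cp^2d^2/\varepsilon$, then*
$$
\mathfrak M(\varepsilon,0)\gtrsim\frac1{\log^2(2p)}\min\Big\{1,\ \frac{p^4d^6}{\varepsilon^2T^2}\Big\}.
$$

The estimator in (i) is not claimed to be efficient. For fixed $\varepsilon$, bounds (i) and (ii) agree up to powers of $\Lambda$ whenever both apply and the rate is at most one. The efficient bound (7) loses at most a further factor $\min(p,d)$.

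With independent records, the familiar privacy cost is the squared number of parameters divided by $\varepsilon^2T^2$ (Cai et al., 2023). The term in (ii) exceeds this by the factor $pd+p^2$.

To compare pure and approximate privacy, take $T\asymp p^2d^3$, fixed $\varepsilon$, $\delta=T^{-2}$ and $p$ at most polynomial in $d$. Up to logarithms, the pure risk is at least a constant, while (7) is $1/d$.

## 5 Conclusion and Discussion

Innovation-level privacy can be enforced on every dataset in polynomial time, given only a bound on the order of the dynamics. Its cost can be bounded in terms of that order, without reference to the size or persistence of the shock.

Several questions remain open. First, the upper and lower bounds differ in their powers of $\varepsilon$. Second, we do not know whether the factor $\min(p,d)$ is necessary for efficient methods. It arises because Stage II checks only pairs of frequencies. Third, no optimality is claimed for low-rank models or for $K>1$. Finally, the constants and logarithmic factors are large, and we have not studied finite-precision implementation or numerical performance.

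# Appendix

Section S.1 collects preliminary facts and Section S.2 states the primary lemmas. Section S.3 proves the theorems, and Section S.4 proves the lemmas.

## S.1 Notation and Preliminaries

A quantity is *negligible* if it is at most $Ce^{C\Lambda-B/10}$ for an absolute constant $C$. Since $n,p,B\le T$, any fixed polynomial in the dimensions times $\tau^2(3/4)^B$ is negligible. For large $C_0$, every negligible quantity below is at most $e^{-\Lambda}$. The tree has at most $B$ levels. Primes denote quantities computed from a second series $y'$. In Lemmas 1–4 and Theorem 1(i), all constants are absolute.

**Fourier expansion.** If $\widetilde y_t=N^{-1/2}\sum_{a\in U}z_ae^{i\omega_at}$, then
$$
\sum_{t\in J}\widetilde y_t\widetilde y_{t-j}^{\,*}=\sum_{m\in\mathbb Z_N}c_m\sum_{b:\ b,\,b+m\in U}e^{i\omega_bj}z_{b+m}z_b^*,\qquad c_m=\frac1N\sum_{t\in J}e^{i\omega_mt}. \tag{8}
$$
Here $|c_m|\lesssim(1+|m|)^{-1}$, so $\sum_m|c_m|\lesssim B$.

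Let $z_a^\circ$ be (1) with $y$ in place of $u$. With these coefficients and $U=\mathbb Z_N$, the left side of (8) is $\sum_{t\in J}y_ty_{t-j}^\top$ for $0\le j\le p$. Under Assumption 1, with $v=w1_{[T]}$,
$$
\mathbb E\,z_a^\circ z_b^{\circ*}=\frac1{2\pi N}\int_{-\pi}^\pi\widehat v(\omega_a-\lambda)\overline{\widehat v(\omega_b-\lambda)}f(\lambda)\,d\lambda. \tag{9}
$$

**Concentration.** The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a quadratic form in $\xi$ with matrix $M$ differs from its mean by at most
$$
C\big(\sqrt\mu\,\|M\|_{\rm F}+\mu\|M\|_{\rm op}\big) \tag{10}
$$
with probability at least $1-4e^{-\mu}$. Complex matrices are handled through real and imaginary parts, and infinite ones by $L^2$ approximation. Under Assumption 1, the map from $\xi$ to $y$ has bounded operator norm. Hence (10) also applies to forms in $y$ and in $(z_a^\circ)_a$.

Let $\widetilde\Gamma$ be (5) computed from the exact sums $S$. For a list $M$ of matrices with $\|M\|\le1$, the form $T\langle M,\widetilde\Gamma\rangle$ has Frobenius norm $O(\sqrt T)$ and operator norm $O(\sqrt p)$. So, with the same probability,
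$$
|\langle M,\widetilde\Gamma-\mathbb E\widetilde\Gamma\rangle|\lesssim\sqrt{\mu/T}+\mu\sqrt p/T. \tag{11}
$$

**Yule–Walker maps.** Let $A$ satisfy Assumption 2. For any $\Gamma$, the blocks of $\mathcal R(\Gamma)-A\mathcal Q(\Gamma)$ are coefficients of $\mathcal A(z)\sum_{|j|\le p}\Gamma_jz^j$. Parseval's identity and a count of blocks give
$$
\|\mathcal R(\Gamma)-A\mathcal Q(\Gamma)\|_{\rm F}\le\sqrt2\kappa\|\Gamma\|,\qquad \|\mathcal Q(\Gamma)\|_{\rm F}\le\sqrt{2p}\,\|\Gamma\|. \tag{12}
$$
Parseval's identity also gives $\|A\|_{\rm op}\le\kappa$. At the true autocovariances, $\mathcal R=A\mathcal Q$, and the eigenvalues of $\mathcal Q$ lie in $[\kappa^{-3},\kappa^3]$.

## S.2 Primary Lemmas

**Lemma 1 (Few frequencies change).** *Suppose that all length-$L$ segments, within $I_J$, of all coordinates of $y'-y$ lie in one subspace of dimension at most $n'$. Then*
$$
\sum_a|\widehat\phi(\omega_a)-\widehat{\phi'}(\omega_a)|\le150Bn'.
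$$
*Moreover, there is a set $X_0$ of at most $150Bn'$ indices such that*
$$
\|z_a-z_a'\|\le Ce^{C\Lambda}\tau(3/4)^B
$$
*whenever $a\notin X_0$ and $\widehat\phi(\omega_a),\widehat{\phi'}(\omega_a)\le1/2$. For every series and every $a$, $\|z_a\|\le Ce^{C\Lambda}\tau$.*

The hypothesis holds with $n'=n$ if $y'-y$ is a response of order $n$ and $I_J$ contains neither $t_0$ nor $T$. Indeed, every segment then belongs to $\{(o^\top M^lv)_{l=0}^{L-1}:o\in\mathbb R^n\}$. For a sum of responses, these dimensions add.

**Lemma 2 (Greedy matching).** *For a fixed order of the edges, deleting one vertex changes the set of unmatched vertices by one element.*

**Lemma 3 (Sensitivity at a node).** *If $y'-y$ is a response of order $n$ and $I_J$ contains neither $t_0$ nor $T$, then $\|F_J(y)-F_J(y')\|\le\eta$. At a leaf, $\|F_J(y)\|\le\eta$ for every $y$.*

**Lemma 4 (Test and release).** *Suppose that an integer score changes by at most one between neighbors. Suppose also that a statistic changes by at most $\sigma$ between neighbors whose scores are both at most $2R$. Then Steps 3–4 of Algorithm 1, with noise level $\sigma\sqrt B/\varepsilon$, are $(\varepsilon,\delta)$-DP. At score zero, the probability of $\bot$ is at most $e^{-B/2}$.*

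**Lemma 5 (Typical data).** *If $\|y\|_{\rm F}^2\le\tau^2/(4T)$, then $\widehat\phi\le1/4$ and $\|z_a-z_a^\circ\|\le4^{-B}\tau$ at every node. Under Assumption 1, with probability at least $1-e^{-5\Lambda}$, this norm bound holds and $U_x=\mathbb Z_N$ for all nodes and all $x$.*

**Lemma 6 (Nearby typical datasets).** *Let $n=pd$ and $T\ge C\Lambda^7p^2d^2/\varepsilon^3$. There is a semialgebraic set $\mathcal G$, of probability at least $1-e^{-5\Lambda}$ under every model in Assumption 2, with the following property. If $y,y'\in\mathcal G$ differ by a sum of at most $4R+1$ responses of order $n$, then*
$$
\|S(y)-S(y')\|\lesssim\varepsilon^{-2}\Lambda^6\sqrt p\,(d\sqrt n+n).
$$

For the last lemma, let $d\ge3$, $d_1=\lfloor d/2\rfloor$, $d_2=\lceil d/2\rceil$ and $n_1=\lfloor pd_2/2\rfloor$. For $0\le a\le T/2$, let $P_a$ be the orthogonal projection of $\mathbb R^T$ onto the real sinusoids of frequency $2\pi a/T$.

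**Lemma 7 (Overwriting frequencies).** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP for the shocks of all stable VAR($p$) models. Let $\widetilde{\mathcal M}$ add independent standard Gaussian noise to the first $d_1$ coordinates of the series and then apply $\mathcal M$. Then $\widetilde{\mathcal M}$ is $(2\varepsilon,4\delta)$-DP for an arbitrary change of those coordinates at any $n_1$ frequencies.*

## S.3 Proofs of Main Results

**Proof of Theorem 1.**

*Part I (The score).* Let $y'-y$ be a response of order $n$. Call a node *broken* if $I_J$ contains $t_0$ or $T$. A point lies in at most 75 windows at each level, so at most $150B$ nodes are broken. Every ancestor of a broken node is broken.

An unbroken node thus has unbroken children, and Lemma 3 gives $\|e_J-e_J'\|\le3\eta$ there. Consequently,
$$
\mathcal T_{l+1}(y')\subseteq\mathcal T_l(y)\cup\{\text{broken nodes}\}.
$$
This proves $\psi(y')\le\psi(y)+1$. By symmetry, the score changes by at most one.

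*Part II (The statistic).* Suppose that both scores are at most $2R$. Let $\mathcal T$ be the union of $\mathcal T_{2R}(y)$, $\mathcal T_{2R}(y')$ and the broken nodes. The sets $\mathcal T_l$ decrease in $l$, so $|\mathcal T|\le150B(4R+1)$.

Since $\mathcal T$ is closed under taking ancestors, its complement is a union of at most $|\mathcal T|+1$ complete subtrees with unbroken roots. No clipping occurs in these subtrees for either series. The sum of the $e_J$ over each subtree telescopes to the statistic (2) at its root, which changes by at most $\eta$.

Clipping is a contraction, so each unbroken node of $\mathcal T$ contributes a change of at most $3\eta$. Each broken node contributes at most twice the clipping radius. Hence
$$
\|F(y)-F(y')\|\le(4|\mathcal T|+1)\eta+150B\cdot6(2R+1)\eta\le6000BR\eta .
$$
Lemma 4 now proves (i).

*Part III (Accuracy).* On the event of Lemma 5, each $F_J$ differs negligibly from $(\sum_{t\in J}y_ty_{t-j}^\top)_j$. So $e_J$ is negligible at internal nodes. At leaves its norm is at most $\eta$, by Lemma 3.

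Thus $\psi(y)=0$ and nothing is clipped. The sum (3) telescopes to the statistic at the root, which differs negligibly from $S(y)$. Lemma 4 bounds the probability of $\bot$, and the bound on $\nu$ follows from Section 3.2. ∎

**Proof of Theorem 2.** Let $\Gamma^{(k)}$ be the autocovariances of client $k$. Put $\overline\Gamma=\sum_k(T_k/T)\Gamma^{(k)}=\mathbb E\widetilde\Gamma$ and $V=\widehat\Gamma-\overline\Gamma$. By Theorem 1, outside an event of probability $Ke^{-4\Lambda}$, $V$ is the sum of three terms:

- the sampling error $\widetilde\Gamma-\overline\Gamma$;
- a list $Z'$ of independent centered Gaussian entries, with standard deviations at most $2\nu\sqrt K/T$;
- a remainder of norm at most $2/T$.

Apply (11) and (12) to bilinear forms over $1/4$-nets of the unit spheres, with $\mu=Cpd\Lambda$. Use the Gaussian tail bound on the same nets for $Z'$. Since $T\ge Cp^2d\Lambda$, we obtain
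$$
\|\mathcal R(V)-A_1\mathcal Q(V)\|_{\rm op}\lesssim\mathsf{Error}_{\rm stat}+\mathsf{Error}_{\rm DP}.
$$
The same argument bounds the contribution of the sampling error and the remainder to $\|\mathcal Q(V)\|_{\rm op}$ by $C\sqrt p\,\mathsf{Error}_{\rm stat}$.

For the Gaussian term, $\|\mathcal Q(Z')\|_{\rm op}\le\sup_\lambda\|\sum_{|j|\le p}Z_j'e^{ij\lambda}\|_{\rm op}$. At a fixed $\lambda$, each unit bilinear form of this sum has variance $O(pK\nu^2/T^2)$. Bernstein's inequality for trigonometric polynomials reduces the supremum to $O(p)$ values of $\lambda$, at the cost of a constant factor. Nets in $\mathbb C^d$ then bound it by $C\,\mathsf{Error}_{\rm DP}$.

These bounds fail with total probability at most $e^{-3\Lambda}$. When they hold, the hypotheses give $\|\mathcal Q(V)\|_{\rm op}\le\kappa^{-3}/2$, so $\mathcal Q(\widehat\Gamma)^{-1}$ has bounded operator norm. Moreover,
$$
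\mathcal R(\widehat\Gamma)-A_0\mathcal Q(\widehat\Gamma)=\sum_k\frac{T_k}T\Delta_k\mathcal Q(\Gamma^{(k)})+\{\mathcal R(V)-A_1\mathcal Q(V)\}+\Delta_1\mathcal Q(V).
$$
The untruncated solution therefore has operator-norm error $O(\zeta+\mathsf{Error}_{\rm stat}+\mathsf{Error}_{\rm DP})$. Truncation at most doubles this error, and the resulting error matrix has rank at most $2r$. ∎

**Proof of Theorem 3.**

*Part I (Upper bound).* Take $n=pd$ and the set $\mathcal G$ of Lemma 6. Let the score of $y$ be the least number of responses needed to move $y$ into $\mathcal G$, truncated at $2R+1$. If the score is at most $2R$, let the statistic be $S$ at a point of $\mathcal G$ reached by that number of responses. Otherwise let it be zero. All the sets involved are semialgebraic, so this choice can be made semialgebraic and hence measurable.

By Lemmas 4 and 6, the resulting mechanism is private with noise level
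$$
\nu_*\asymp\varepsilon^{-3}\Lambda^{13/2}\sqrt p\,(d\sqrt n+n).
$$
For $y\in\mathcal G$ the score is zero and the statistic is $S(y)$. The proof of Theorem 2 applies with $\nu_*$ and $r=d$, since the bound on $T$ implies its hypotheses. Finally, project the estimate onto $\{\|A\|_{\rm op}\le\kappa\}$. The failure event then adds only $O(de^{-2\Lambda})$ to the risk, which proves (i).

*Part II (A regression submodel).* Let the last $d_2$ coordinates be standard Gaussian white noise, and let $X\in\mathbb R^{pd_2\times T}$ collect their $p$ lags. Let the first $d_1$ coordinates be
$$
Y=WX+E,
$$
where $E$ has independent standard Gaussian entries. Applying $\widetilde{\mathcal M}$ to these data is equivalent to applying $\mathcal M$ to the same VAR with $\Sigma=\operatorname{diag}(2I,I)$. It suffices to bound the Bayes risk of the estimate $\widehat W$ produced by $\widetilde{\mathcal M}$.

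Expand each of the $d_1d_2$ scalar filters in $W$ in the real orthonormal Fourier basis of $\mathbb R^p$. This gives $W=\sum_{j=1}^D\beta_jW_j$, with $D=pd_1d_2$. The transfer function of a basis filter with frequency $\lambda_j$ is bounded by a constant times
$$
b_j(\lambda)=\sum_\pm\frac{\sqrt p}{1+p|\lambda\pm\lambda_j|},
$$
where distances are circular. The sum of these bounds over the $p$ basis filters is $O(\sqrt p\log2p)$. Hence the transfer function of $W$ has operator norm at most one throughout the cube
$$
\|\beta\|_\infty\le\gamma_0:=\frac{c}{\sqrt D\log(2p)}.
$$
The lag polynomial is block triangular with identity diagonal blocks, so Assumption 2 holds on this cube. We may project $\widehat W$ onto the cube.

By (10) and a net argument, $\|X\|_{\rm op}^2\lesssim T$ with probability at least $3/4$. Next, $\mathbb E\|W_jXP_a\|_{\rm F}^2$ is bounded by a constant times the convolution of $b_j^2$ with the Fejér kernel of order $T$, evaluated at $2\pi a/T$. That kernel is $O(T/(1+T|\lambda|)^2)$ and $T\ge p$, so the convolution is $O(b_j(2\pi a/T)^2)$. Sum the square roots and apply Markov's inequality. With probability at least $1/2$,
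$$
\|X\|_{\rm op}^2\lesssim T,\qquad \frac1D\sum_j\sum_a\|W_jXP_a\|_{\rm F}\lesssim\frac{T\log(2p)}{\sqrt p}. \tag{13}
$$
The priors below do not depend on $X$. At the cost of a factor two, we condition on any white noise sequence satisfying (13).

*Part III (The terms $pd^2$ and $p^3d^5$).* Give the $\beta_j$ independent priors with density $\gamma_0^{-1}\cos^2(\pi\beta/(2\gamma_0))$ on $[-\gamma_0,\gamma_0]$. Each has Fisher information $\pi^2/\gamma_0^2$. Let $\rho^2$ be the Bayes risk. If $\rho>\gamma_0\sqrt D/(2\pi)$, then (ii) is already proved.

Otherwise, integration by parts shows that the expected inner product of $\widehat W-W$ with the sum of the likelihood and prior scores equals $D$. The prior score contributes at most $\rho\pi\sqrt D/\gamma_0\le D/2$. Thus
$$
\mathbb E\langle\widehat W-W,EX^\top\rangle\ge D/2. \tag{14}
$$
Cauchy–Schwarz and (13) give $\rho^2\gtrsim D/T$.

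Partition the frequencies into $O(T/n_1)$ groups of size at most $n_1$, with projections $\overline P_l$. Let $\widehat W^{(l)}$ be the estimate obtained after resampling $E\overline P_l$. Given $W$, it is independent of $E\overline P_l$ and has the law of $\widehat W$. Therefore $\langle\widehat W^{(l)}-W,E\overline P_lX^\top\rangle$ has mean zero and second moment $\mathbb E\|(\widehat W-W)X\overline P_l\|_{\rm F}^2$.

Condition on $W$ and both datasets, and apply Lemma 7 to the positive and negative parts of this inner product. Since $\|\widehat W-W\|_{\rm F}\le1$,
$$
\mathbb E\langle\widehat W-W,E\overline P_lX^\top\rangle\lesssim\varepsilon\big(\mathbb E\|(\widehat W-W)X\overline P_l\|_{\rm F}^2\big)^{1/2}+\delta\sqrt{DT}.
$$
Summing over $l$ and using (13) and (14) gives
$$
D\lesssim\varepsilon T\rho/\sqrt{n_1}+\delta T\sqrt{DT}.
$$
The last term is absorbed because $\delta\le T^{-2}$ and $T$ is large. Hence $\rho^2\gtrsim D^2n_1/(\varepsilon T)^2\asymp p^3d^5/(\varepsilon T)^2$.

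*Part IV (The term $p^4d^4$).* Take $\beta$ uniform on $\{-\gamma,\gamma\}^D$, where
$$
\gamma=\min\Big\{\gamma_0,\ \frac{c\,n_1\sqrt p}{\varepsilon T\log(2p)}\Big\}.
$$
Given $\beta$, the projections $YP_a$ are independent Gaussians. Flipping $\beta_j$ changes the law of $YP_a$ by at most $\gamma\|W_jXP_a\|_{\rm F}$ in total variation. Couple the two laws optimally at each frequency. By (13), for at least half of the indices $j$, the coupled series differ at no more than $n_1/\varepsilon$ frequencies with probability at least $3/4$.

On that event, apply Lemma 7 at most $\lceil1/\varepsilon\rceil$ times. The two output laws satisfy, for every event $O$,
$$
\mathbb P_+(O)\le e^4\mathbb P_-(O)+1/4+C\delta/\varepsilon\le e^4\mathbb P_-(O)+1/2 .
$$
Every test of the sign of $\beta_j$ thus has total error at least $e^{-4}/2$, whatever the other coordinates are. Summing over $j$ shows that the Bayes risk is at least $cD\gamma^2$. Since $Dn_1^2p\asymp p^4d^4$, this completes (ii).

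*Part V (Pure privacy).* For bounded $D$, (iii) follows from (ii). For large $D$, let
$$
\gamma=\min\{\gamma_0,\ c\,n_1\sqrt D/(\varepsilon T)\}.
$$
The Gilbert–Varshamov bound gives at least $e^{D/8}$ points of $\{-\gamma,\gamma\}^D$ at mutual distance at least $\gamma\sqrt D$. Suppose that the average risk over them is below $\gamma^2D/64$. Then, for at least half of them, $\widehat W$ lies in the open ball of radius $\gamma\sqrt D/2$ around $W$ with probability at least $7/8$.

Couple each such model with the model $W=0$, as in Part IV. The expected number of differing frequencies is at most
$$
\sum_a\|WXP_a\|_{\rm F}\le\sqrt T\|WX\|_{\rm F}\lesssim T\gamma\sqrt D .
$$
By Markov's inequality and Lemma 7 with $\delta=0$, each of these balls has probability at least $c'\exp(-C\varepsilon T\gamma\sqrt D/n_1)$ under $W=0$, where $c'$ is absolute. This is at least $c'e^{-D/16}$ when the constant in $\gamma$ is small. The balls are disjoint, so their probabilities sum to more than one for large $D$. This contradiction shows that the risk is at least $\gamma^2D/64$, which proves (iii). ∎

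## S.4 Proofs of Primary Lemmas

**Proof of Lemma 1.**

*Step 1 (Counting frequencies).* Let $\mathbf e_\omega=L^{-1/2}(e^{-i\omega l})_{l=0}^{L-1}$. The diagonal average of $P$ has transfer function $\mathbf e_\omega^*P\mathbf e_\omega$, and
$$
\sum_a\mathbf e_{\omega_a}\mathbf e_{\omega_a}^*=(N/L)I=75BI. \tag{15}
$$
In particular, $0\le\widehat\phi\le1$.

The matrix $H'-H$ has rank at most $n'$, so $H'^\top H'-H^\top H$ has rank at most $2n'$. By the resolvent identity, so does $\Pi-\Pi'$. Its operator norm is at most one, so its nuclear norm is at most $2n'$. Together with (15), this proves the first claim.

Let $\theta$ be the diagonal average of the orthogonal projection onto the subspace in the hypothesis. Then $0\le\widehat\theta\le1$. By (15), the set $X_0=\{a:\widehat\theta(\omega_a)>1/2\}$ has at most $150Bn'$ elements.

*Step 2 (Boundedness).* Apply the diagonal average of $P$ to a scalar series. Its value at time $t$ is $L^{-1}\sum_{l=0}^{L-1}(P\mathbf y_{t-l})_l$, where $\mathbf y_s$ is the length-$L$ segment starting at $s$. Note also that $\|H(I-\Pi)\|_{\rm op}\le\tau/2$.

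Put $h=y'-y$. At every time whose $(L-1)$-neighborhood lies in $I_J$, it follows that $\theta*h=h$ and that each coordinate of $y-\phi*y$ is at most $\tau/2$ in absolute value. Hence $\theta^{*B}*h=h$ on $J^{(36)}$.

Now write
$$
u=\sum_{l=0}^{B-1}\phi^{*l}*(y-\phi*y).
$$
Each $\phi^{*l}$ has $\ell_2$ norm at most one and support size at most $2|J|$. So $\|u_t\|\le Ce^{C\Lambda}\tau$ on $J^{(36)}$, however large $y$ is. This proves the bound on $\|z_a\|$.

*Step 3 (Comparison).* Write $\Phi=\phi^{*B}$, $\Phi'=\phi'^{*B}$ and $\Theta=\theta^{*B}$, viewed as commuting convolution operators. Each has support radius less than $|J|$. By Step 2, $(1-\Phi)(1-\Phi')(1-\Theta)h$ vanishes on $J^{(33)}$. On that interval, therefore,
$$
u-u'=\alpha*u-\alpha'*u',
$$
where $\alpha=1-(1-\Phi')(1-\Theta)$ and $\alpha'=1-(1-\Phi)(1-\Theta)$. In these convolutions we may replace $u$ and $u'$ by their restrictions to $J^{(35)}$. The Fourier transforms of the restrictions are bounded by $Ce^{C\Lambda}\tau$. Multiplying by $w$ and transforming gives
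$$
\|z_a-z_a'\|\le Ce^{C\Lambda}\tau\int_{-\pi}^\pi|\widehat w(\omega_a-\lambda)|\big\{\widehat\alpha(\lambda)+\widehat{\alpha'}(\lambda)\big\}\,d\lambda,
$$
where $\widehat\alpha$ and $\widehat{\alpha'}$ take values in $[0,1]$.

Take $a$ as in the lemma. By Bernstein's inequality, the transfer functions of $\phi$, $\phi'$ and $\theta$ are $L$-Lipschitz. They are thus at most $3/4$ when $|\lambda-\omega_a|\le1/(4L)$, and there $\widehat\alpha,\widehat{\alpha'}\le2(3/4)^B$. For all other $\lambda$,
$$
|\widehat\chi(\omega_a-\lambda)|\le\frac{\pi}{32L|\omega_a-\lambda|}<\frac12,
$$
so $|\widehat w(\omega_a-\lambda)|\le N2^{-B}$. Substituting both bounds in the integral completes the proof. ∎

**Proof of Lemma 2.** Run the two scans together, treating the deleted vertex as unavailable in the second. Initially the two sets of available vertices differ by one element $a$.

Suppose that an edge is taken in exactly one scan. It must be an edge $\{a,b\}$, taken in the scan where $a$ is available. Afterwards the two sets differ only by $b$. An edge taken in both scans or in neither leaves the difference unchanged. Induction proves the claim. ∎

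**Proof of Lemma 3.** The matching is maximal, so $U_x$ contains no edge. Hence $|\langle z_a,z_b\rangle|\le2g(a-b)$ for all $a,b\in U_x$, including $a=b$. Let $\mathcal B$ be a set of at most $s$ indices with $b,b+m\in U_x$ for all $b\in\mathcal B$. Expanding the square gives
$$
\Big\|\sum_{b\in\mathcal B}e^{i\omega_bj}z_{b+m}z_b^*\Big\|_{\rm F}^2\le4\sum_{b,b'\in\mathcal B}g(b-b')^2\lesssim B^2(s^2d+sd^2). \tag{16}
$$
At a leaf, $N=75nB$. Equations (8) and (16), with $s=N$, then give $\|F_J\|\le\eta$ when $C_1$ is large.

For the first claim, apply Lemma 1 with $n'=n$. Let $X_x$ be the union of $X_0$ and the indices at which exactly one of $\widehat\phi(\omega_a),\widehat{\phi'}(\omega_a)$ is at most $x/4$. Then
$$
\int_1^2|X_x|\,dx\le150Bn+4\cdot150Bn=750Bn .
$$

Consider the indices outside $X_0$ at which both transfer functions are at most $1/2$. By Lemma 1, their inner products and squared norms differ negligibly between the two series. All threshold comparisons of these quantities therefore agree, except for $x$ in a set of negligible measure. The integrand of (2) is polynomially bounded by (16), so this set contributes negligibly.

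For every other $x$, the two graphs coincide after the vertices in $X_x$ are deleted. Lemma 2 gives $|U_x\triangle U_x'|\le2|X_x|$.

Now compare the two expansions (8). Terms with both indices in $(U_x\cap U_x')\setminus X_x$ differ negligibly. For each $m$, at most $6|X_x|$ terms remain in either expansion. By (16), the two integrands differ by at most
$$
C\sqrt p\,B^2\big(|X_x|\sqrt d+d\sqrt{|X_x|}\big)
$$
plus a negligible term. Integrating and using Jensen's inequality gives the bound $\eta$. ∎

**Proof of Lemma 4.** The Laplace test is $(\varepsilon/2,0)$-DP. A statistic of sensitivity $\sigma$ is made $(\varepsilon/2,\delta/2)$-DP by Gaussian noise of standard deviation greater than $\sigma\sqrt{8\log(2.5/\delta)}/\varepsilon$ (Dwork and Roth, 2014, Theorem A.1). Composition therefore handles neighbors whose scores are both at most $2R$.

For any other pair of neighbors, both scores are at least $2R$. Both outputs are then $\bot$ except with probability at most $e^{-\varepsilon R/2}\le e^{-B/2}\le\delta$. The same Laplace tail bound proves the last claim. ∎

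**Proof of Lemma 5.** The norm bound gives $\|H\|_{\rm op}^2\le L\|y\|_{\rm F}^2\le\tau^2/4$. Hence $\widehat\phi\le1/4$ and $\|u-y\|_{\rm F}\le4^{-B}\tau$, which proves the first claim.

Under Assumption 1, (10) gives $\|y\|_{\rm F}^2\lesssim dT\Lambda$ with probability at least $1-e^{-6\Lambda}$. This implies the norm bound when $C_0$ is large.

The sequence $v$ in (9) has bounded total variation, so $|\widehat v(\lambda)|\lesssim N/(1+N|\lambda|)$. Integration in (9) yields
$$
|\mathbb E\langle z_a^\circ,z_b^\circ\rangle|\lesssim\frac{d\log N}{1+|a-b|}.
$$
This inner product is a quadratic form with operator norm $O(1)$ and Frobenius norm $O(\sqrt d)$. By (10) and a union bound, all its deviations, over all nodes and pairs, are $O(\Lambda\sqrt d)$ with probability at least $1-e^{-6\Lambda}$.

For large $C_0$ we obtain $|\langle z_a^\circ,z_b^\circ\rangle|\le g(a-b)/2$. Replacing $z^\circ$ by $z$ changes the left side negligibly. Every index is therefore a vertex, and there are no edges. ∎

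**Proof of Lemma 6.**

*Step 1 (The set).* Put $R'=4R+1$ and $s=300BR'n$. For a parameter $\vartheta=(A,\Sigma)$ in Assumption 2, let $\mathcal G_\vartheta$ consist of the series satisfying three conditions:

(a) $\|y\|_{\rm F}^2\le\tau^2/(4T)$;

(b) $\|\widetilde\Gamma(y)-\Gamma_\vartheta\|\le B\sqrt{pd^2/T}$;

(c) for every node, lag $j\le p$, offset $m$ and set $\mathcal B$ of at most $s$ indices,
$$
\Big\|\sum_{b\in\mathcal B}e^{i\omega_bj}\big(z_{b+m}^\circ z_b^{\circ*}-\mathbb E_\vartheta z_{b+m}^\circ z_b^{\circ*}\big)\Big\|_{\rm F}\le B(d\sqrt s+s).
$$

Let $\mathcal G=\bigcup_\vartheta\mathcal G_\vartheta$. The parameter set is semialgebraic, and the autocovariances are semialgebraic functions of $\vartheta$ by the Lyapunov equation. So $\mathcal G$ is semialgebraic.

*Step 2 (Its probability).* Condition (a) was treated in Lemma 5. Condition (b) follows from (11) and a net, with $\mu=Cpd^2\Lambda$.

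For (c), call the centered sum $\Xi$ and let $\sigma_1\ge\dots\ge\sigma_d$ be its singular values. The sum of the first $l$ of them is the maximum of $\operatorname{Re}\operatorname{tr}(O_1^*\Xi O_2)$ over $d\times l$ matrices $O_1,O_2$ with orthonormal columns. Up to a factor two, the maximum may be taken over operator-norm $1/4$-nets of size $e^{Cld}$.

For fixed $O_1,O_2$, the corresponding quadratic form in $z^\circ$ has operator norm at most one and Frobenius norm at most $\sqrt{sl}$. There are at most $e^{Cs\Lambda}$ choices in (c). Taking $\mu=C(ld+s\Lambda)$ in (10) gives, simultaneously for all choices and all $l$,
$$
\sigma_l\lesssim\sqrt{sd}+s\sqrt{\Lambda/l}+d+s\Lambda/l .
$$
Since $s\ge d$, summing the squares gives $\|\Xi\|_{\rm F}^2\lesssim sd^2+s^2\Lambda^2$. For large $C_0$, conditions (a)–(c) hold together with the stated probability.

*Step 3 (Comparison).* Let $y\in\mathcal G_\vartheta$ and $y'\in\mathcal G_{\vartheta'}$ differ by at most $R'$ responses. Call a node broken if its window contains $T$ or one of the shock times. The maximal unbroken nodes and the broken leaves partition the root into $O(R'B)$ intervals.

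At an unbroken node, Lemmas 1 and 5 show that the products $z_a^\circ z_b^{\circ*}$ for the two series differ negligibly unless $a$ or $b$ belongs to a set of at most $150BR'n$ indices. A leaf has fewer than this many indices in total. In either case, for each $m$, at most $s$ terms of (8) can differ by more than a negligible amount.

Apply (c) to those terms, for both series. By (9) and Cauchy–Schwarz, the two expectations of each term differ in Frobenius norm by at most $\varpi=\sup_\lambda\|f_\vartheta(\lambda)-f_{\vartheta'}(\lambda)\|_{\rm F}$. With $\Upsilon=\|S(y)-S(y')\|$, we obtain
$$
\Upsilon\lesssim\sqrt p\,R'B^2\big\{B(d\sqrt s+s)+s\varpi\big\}. \tag{17}
$$

To bound $\varpi$, write $V=\Gamma_{\vartheta'}-\Gamma_\vartheta$. The Yule–Walker equations give
$$
(A'-A)\mathcal Q(\Gamma_{\vartheta'})=\mathcal R(V)-A\mathcal Q(V),
$$
so $\|A'-A\|_{\rm F}\lesssim\|V\|$ by (12). The identity $\Sigma=\Gamma_{\vartheta,0}-A\mathcal R(\Gamma_\vartheta)^\top$ gives the same bound for $\|\Sigma'-\Sigma\|_{\rm F}$. Since $f=\mathcal A^{-1}\Sigma(\mathcal A^{-1})^*$, condition (b) and $T\ge p^2d^2$ imply
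$$
\varpi\lesssim\sqrt p\,\|V\|\lesssim B+\sqrt p\,\Upsilon/T .
$$
Substitute this in (17). The coefficient of $\Upsilon$ on the right is $O(\Lambda^5p^2d/(\varepsilon^2T))$, which is at most $1/2$. Hence $\Upsilon\lesssim R'^2B^4\sqrt p\,(d\sqrt n+n)$, as required. ∎

**Proof of Lemma 7.** Let $h_t\in\mathbb R^{d_1}$ be a sum of sinusoids at $n_1$ frequencies, with arbitrary vector coefficients. It is annihilated by a real lag polynomial $q$ of degree at most $pd_2$, with $q(0)=1$ and all roots on the unit circle. For $0<\varrho<1$, the sequence $h_t^\varrho=\varrho^th_t$ is annihilated by the stable polynomial $q_\varrho(z)=q(\varrho z)$. Thus
$$
\sum_{t\ge2}h_t^\varrho z^{t-1}=\frac{\sum_{l=1}^{pd_2}v_lz^l}{q_\varrho(z)}
$$
for some vectors $v_l\in\mathbb R^{d_1}$.

Construct a VAR($p$) as follows. Among the last $d_2$ coordinates, each coordinate after the first copies its predecessor with delay $p$. In a response started in the first of them, the $p$ lags of this block therefore supply all lags $1,\dots,pd_2$ of that first coordinate. Use these lags to make it an autoregression with polynomial $q_\varrho$. Let the first $d_1$ coordinates read out the same lags with coefficients $v_l$, and let them feed into nothing. The lag polynomial has determinant $q_\varrho$, so this VAR is stable.

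At time one, apply a unit shock to the first coordinate of the second block and the shock $h_1^\varrho$ to the first block. The response in the first block is $h^\varrho$. Now subtract the response to the unit shock alone in the VAR with all $v_l=0$. The second block cancels exactly.

So $(h^\varrho,0)$ is the difference of two admissible responses, and $\mathcal M$ is $(2\varepsilon,4\delta)$-DP for it. The same holds for $\widetilde{\mathcal M}$, by conditioning on the added noise. Finally, the output law of $\widetilde{\mathcal M}$ is continuous in total variation under translations of the first block. Letting $\varrho\uparrow1$ proves the claim. ∎
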